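# On the Number of Parameters Needed for Consistent Learning of Bayesian Network Classifiers by Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum margin Bayesian networks can be trained by linear programming, and they can fail to be Bayes consistent even if the network represents the true distribution. We determine the cost of repairing this within linear programming. Consider a discrete network with $K$ classes whose class variable has a Markov blanket with $S$ configurations. A fixed convex piecewise-linear loss, with arbitrary decoding of its minimizers, needs exactly $(K-1)S$ parameters to be consistent for all positive distributions of the network. For two-class naive Bayes with $n$ binary features this is $2^n$, whereas logistic regression uses $n+1$. If all probabilities exceed a known constant, $r$ adaptive rounds of such programs need $S^{1/r}$ parameters per round, up to a factor polynomial in the size of the network. Without such a constant, and if every blanket variable is adjacent to the class, the rounds need $(K-1)S$ parameters in total, and still $S$ under arbitrarily small label noise. This holds even if the programs change with the sample size, provided their number and size stay bounded. For other graphs, the last two bounds hold with $S^{3/4}$ in place of $S$.

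## 1 INTRODUCTION

Maximum margin Bayesian networks (MMBNs) combine the compact parameterization of a Bayesian network (BN) with a hinge-type objective (Guo et al., 2005; Pernkopf et al., 2012). Tschiatschek and Pernkopf (2013) cast their training as a linear program (LP) and studied Bayes consistency. For fully connected graphs, they proved consistency if there are two classes, or if one class has posterior above $1/2$ at every feature vector. They also gave representable distributions for which MMBNs are inconsistent, and suggested that the formulations are at fault.

This raises the question whether some other margin LP is consistent for every distribution the network can represent. For fully connected graphs, the hinge loss of Lee et al. (2004) achieves this. The case of interest is a sparse graph, for which likelihood-based learning is consistent with few parameters.

We answer the question for all convex piecewise-linear losses and all graphs. A consistent LP needs as many parameters as an unrestricted table of class posteriors on the Markov blanket (Theorem 1). Conditional independences inside the blanket save nothing. We then analyze adaptive sequences of LPs, with and without a known lower bound on the probabilities (Theorems 2 and 3).

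The closest earlier results are the dimension bounds for convex surrogates of Agarwal and Agarwal (2015), Ramaswamy and Agarwal (2016) and Finocchiaro et al. (2021). They show that a minimizer remains optimal on a subspace of distributions of small codimension, and we use this idea. Alone it cannot give our bounds, because it also applies to logistic regression, which is consistent for naive Bayes with $n+1$ parameters (Ng and Jordan, 2001). Finocchiaro et al. (2019) developed the theory of piecewise-linear surrogates, and Nueve et al. (2024) studied how low-noise assumptions reduce the dimension. Long and Servedio (2010) and Ben-David et al. (2012) showed failures of convex margin losses for linear predictors under other distributional assumptions. In our setting the model is correct, and the loss, the feature map and the decoding are all free.

Section 2 defines the learners and Section 3 states the results. Sections 4 to 6 contain the proofs, and Section 7 discusses the limitations.

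## 2 PARAMETER LEARNING BY LINEAR PROGRAMMING

### 2.1 Bayesian Network Classifiers

The class $C$ takes values in $[K]=\{1,\dots,K\}$, where $K\ge2$. Each of the features $\mathbf X=(X_1,\dots,X_n)$ takes between $2$ and $\ell$ values, numbered from $0$. We write $\mathrm{sp}(\cdot)$ for the set of values and put $\Omega=[K]\times\mathrm{sp}(\mathbf X)$.

Let $\mathcal G$ be a directed acyclic graph on $(C,\mathbf X)$ whose conditional probability tables have $D$ entries in total. Let $\mathcal M$ be the set of strictly positive distributions that factorize according to $\mathcal G$. Each has the form $\mathrm P(c,\mathbf x)=\exp(\boldsymbol\phi(c,\mathbf x)\cdot\mathbf w)$, where $\mathbf w\in\mathbb R^D$ lists the logarithms of the table entries and $\boldsymbol\phi$ selects the relevant ones. For $0<\delta<1/|\Omega|$ and $0<\eta\le1/2$, define

$$
\begin{aligned}
\mathcal M_\delta&=\{\mathrm P\in\mathcal M:\ \mathrm P(\omega)\ge\delta\ \text{ for all }\omega\in\Omega\},\\
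\mathcal M^\eta&=\{\mathrm P\in\mathcal M:\ \max_c\mathrm P(c|\mathbf x)>1-\eta\ \text{ for all }\mathbf x\}.
\end{aligned}
$$

"Parent" and "child" refer to $C$ unless stated otherwise. A *spouse* is a feature that is not adjacent to $C$ but has an edge into a child. We assign each spouse to one such child $Y$, and write $\mathbf Z_Y$ for the spouses assigned to $Y$. Parents, children and spouses form the Markov blanket, which has $S$ configurations. For $\mathrm P\in\mathcal M$, the posterior depends on $\mathbf x$ only through its blanket configuration $\mathbf b(\mathbf x)$.

The training set consists of $N$ independent samples from $\mathrm P^*$ and has empirical distribution $\mathrm P^{\mathcal T}$. A method is *consistent* on a set of distributions if, for each $\mathrm P^*$ in the set, it returns a Bayes optimal classifier with probability tending to one. The learners constructed for Theorems 1 to 3 are Bayes optimal for all large $N$ almost surely (a.s.).

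### 2.2 LP Learners

A *program with $d$ parameters* consists of a nonempty polyhedron $W\subseteq\mathbb R^d$ and losses $L_\omega:W\to[0,\infty)$ for $\omega\in\Omega$, each a maximum of finitely many affine functions. For a nonnegative vector $p\in\mathbb R^\Omega$, its solution set is

$$F(p)=\arg\min_{\mathbf w\in W}\sum_\omega p(\omega)L_\omega(\mathbf w).\tag{1}$$

The slack variables that turn (1) into an LP are not counted as parameters. Piecewise-linear convex penalties can be added to every $L_\omega$. For example, the LP of Tschiatschek and Pernkopf (2013, supplement, (S4)) is the program with $D$ parameters, $W=\{\mathbf w\le0:\|\mathbf w\|_1\le1\}$ and

$$L_{(c,\mathbf x)}(\mathbf w)=\max\Big\{0,\ \gamma-\min_{c'\ne c}\,[\boldsymbol\phi(c,\mathbf x)-\boldsymbol\phi(c',\mathbf x)]\cdot\mathbf w\Big\}.\tag{2}$$

An *LP learner* is a finite rooted tree. Each inner node carries a program and has one outgoing edge for each possible solution set. Each leaf carries an arbitrary classifier. The learner follows the edges given by $F(\mathrm P^{\mathcal T})$. Thus it sees the data only through the solution sets, and it may apply any tie-breaking, renormalization or decoding to them.

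The depth of the tree is the number of *rounds*. The *width* is the largest number of parameters of one program. The *total number of parameters* is the largest sum of these numbers along a path.

A *scheme* uses a separate LP learner for each $N$. It is *bounded* if the number of leaves is bounded in $N$. By Lemma 1(a) below, this holds whenever the numbers of rounds, constraints and linear pieces are bounded, however the coefficients change.

### 2.3 Basic Properties

Parts (a) to (c) of the next lemma are versions of known facts (Ramaswamy and Agarwal, 2016; Finocchiaro et al., 2019, 2021). A vector is called positive if all its entries are.

**Lemma 1.** *Consider a program with $d$ parameters.*

*(a) $F(p)$ is nonempty. The number of distinct solution sets is bounded in terms of the number of constraints and linear pieces.*

*(b) The positive $p$ with a given solution set form a convex cone.*

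*(c) For positive $p$, every $L_\omega$ is affine on $F(p)$. There is a subspace $E\ni p$ of codimension at most $d$ such that $F(p')=F(p)$ for all positive $p'\in E$.*

*(d) For positive $p$, there are finite sets $H(p)$ of nonzero vectors orthogonal to $p$, spanning at most $d$ dimensions, such that $H(p')\subseteq H(p)$ for all $p'$ near $p$. If $H(p)=\emptyset$, then $F$ is constant near $p$.*

*Proof.* (a) $F(p)$ is the projection of the optimal face of a feasible LP, with objective bounded below, over the polyhedron $\{(\mathbf w,\xi):\mathbf w\in W,\ \xi_\omega\ge L_\omega(\mathbf w)\}$.

(b) If two objectives have the same minimizers, then so does every positive combination of them.

(c) Fix $\mathbf w\in F(p)$. The optimality conditions provide $g_\omega\in\mathbb R^d$ with $\sum_\omega p(\omega)g_\omega=0$ and

$$L_\omega(\mathbf w')-L_\omega(\mathbf w)-g_\omega\cdot(\mathbf w'-\mathbf w)\ge0\qquad\text{for all }\mathbf w'\in W.\tag{3}$$

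Let $E=\{p':\sum_\omega p'(\omega)g_\omega=0\}$. For positive $p'\in E$, the objective at $\mathbf w'$ exceeds that at $\mathbf w$ by the $p'$-weighted sum of the left sides of (3). Hence $F(p')$ is the set on which all of them vanish. Both claims follow.

(d) Let $V$ be a finite set containing a relative interior point of every solution set. Let $H(p)$ consist of the nonzero vectors $(L_\omega(\mathbf w)-L_\omega(\mathbf w'))_\omega$ with $\mathbf w,\mathbf w'\in V\cap F(p)$. They are orthogonal to $p$, and by (c) they span at most $d$ dimensions. Points of $V$ that are suboptimal for $p$ stay suboptimal for nearby $p'$. Therefore $\emptyset\ne V\cap F(p')\subseteq V\cap F(p)$, and $H(p')\subseteq H(p)$.

If $H(p)=\emptyset$, all points of $V\cap F(p)$ have the same losses, so $V\cap F(p')=V\cap F(p)$. The objective for $p'$ is affine on $F(p)$ and is minimized at a relative interior point of it. Thus $F(p)\subseteq F(p')$. The reverse inclusion follows in the same way. □

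**Lemma 2.** *Let $H\subset\mathbb R^\Omega$ be finite and span $d$ dimensions. There is a program with $d$ parameters whose solution set $F(p)$ determines $\operatorname{sign}(a\cdot p)\in\{-1,0,1\}$ for all $a\in H$.*

*Proof.* Let $W=\sum_{a\in H}[-a,a]\subset\operatorname{span}H\cong\mathbb R^d$ and $L_\omega(\mathbf w)=\text{const}-\mathbf w(\omega)$. The program maximizes $p\cdot\mathbf w$. A point $\sum_as_aa$ with $s_a\in[-1,1]$ is optimal exactly if $s_a=\operatorname{sign}(a\cdot p)$ whenever $a\cdot p\neq0$.

If $F(p)=F(p')$, then $\sum_a\operatorname{sign}(a\cdot p)\,a$ is optimal for $p'$. So the signs agree whenever $a\cdot p'\ne0$. By symmetry they always agree. □

## 3 CONSISTENCY OF LP LEARNERS

### 3.1 A Single Program

**Theorem 1.** *For every $\mathcal G$, there is a one-round LP learner with $(K-1)S$ parameters that is consistent on $\mathcal M$. No one-round LP learner with fewer parameters is consistent on $\mathcal M_\delta$. For all $\mathrm P^*$ in a nonempty relatively open subset of $\mathcal M_\delta$, such a learner a.s. returns one and the same suboptimal classifier for all large $N$.*

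A vanishing quadratic penalty, as used in support vector machines, does not help.

**Corollary 1.** *Take a program with fewer than $(K-1)S$ parameters and add $\lambda_N\|\mathbf w\|_2^2$ to its objective, where $0<\lambda_N\to0$. No fixed map from the minimizer to classifiers is consistent on $\mathcal M_\delta$.*

### 3.2 Several Rounds with a Known Lower Bound on the Probabilities

**Theorem 2.** *For every $\mathcal G$ and $r\ge1$, the least width $d_r$ of an LP learner with at most $r$ rounds that is consistent on $\mathcal M_\delta$ satisfies*

$$S^{1/r}/\ell\ \le\ d_r\ \le\ c_0\,D^3\,(K^2S)^{1/r},$$

*where $c_0$ is an absolute constant. The learner may depend on $\delta$, but not on $N$.*

### 3.3 Several Rounds without Such a Bound

Let $S_0=S$ if there are no spouses, and $S_0=S^{3/4}$ otherwise. Naive Bayes and all its augmented versions have no spouses.

**Theorem 3.** *Consider a bounded scheme whose learners have at most $d$ parameters in total.*

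*(a) If it is consistent on $\mathcal M$, then $d\ge(K-1)S_0$.*

*(b) If it is consistent on $\mathcal M^\eta$, then $d\ge S_0$.*

*If there are no spouses, each bound is attained by a single fixed program.*

### 3.4 The Naive Bayes Example

For two classes and $n$ binary features, $S=2^n$ and $D=4n+2$. One program needs exactly $2^n$ parameters. With a known lower bound on the probabilities, polynomial width requires $\Omega(n/\log n)$ rounds, and $O(n/\log n)$ rounds suffice.

Without such a bound, every bounded scheme needs $2^n$ parameters in total, even if the Bayes class has posterior above $0.999$ everywhere. In particular, for $n\ge5$, no sequence of margins $\gamma_N$ and no renormalization makes (2) consistent, even under the majority condition that suffices for fully connected graphs.

## 4 PROOF OF THEOREM 1 AND OF THE LOWER BOUND IN THEOREM 2

For the first claim of Theorem 1, note that the linear forms $p(c,\mathbf b)-p(c',\mathbf b)$ in the blanket marginal span $(K-1)S$ dimensions. By Lemma 2, one program finds a most frequent class for every $\mathbf b$. This is consistent by the law of large numbers.

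For the lower bounds we start at the uniform distribution, where all classes tie everywhere. In each round we break some of the ties, so that the program's solution becomes locally constant while other ties survive.

### 4.1 Families of Distributions with Ties

Order the blanket variables with the spouses last. A *cylinder* $T$ is the set of all $\mathbf x$ in which an initial segment of these variables has prescribed values $\mathbf t$. We call these variables *fixed*. For nonempty $J\subseteq[K]$, let $\mathcal N(T,J)\subseteq\mathcal M$ consist of the distributions with the following positive tables.

1. Every feature that is not a fixed child has an arbitrary table that does not depend on other variables.
2. A fixed child $Y$ has a table $\mathrm P(Y|c,\mathbf z_Y)$. It is arbitrary, except that $\mathrm P(Y=t_Y|c,\mathbf z_Y)$ has the same value $f_Y(c)$ for all $\mathbf z_Y$ compatible with $\mathbf t$.
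3. Given the parent configuration $\mathbf u$, the class has the table $\mathrm P(c|\mathbf u)\propto\beta_{\mathbf u}(c)/\prod_Yf_Y(c)$, with the product over fixed children. The weights $\beta_{\mathbf u}(c)>0$ are arbitrary, except that they equal $1$ if $c\in J$ and $\mathbf u$ is compatible with $\mathbf t$.

For $\mathbf x\in T$ we have $\mathrm P(c|\mathbf x)\propto\beta_{\mathbf u}(c)$, so the classes in $J$ tie on $T$. If $T'\subseteq T$, then $\mathcal N(T,[K])\subseteq\mathcal N(T',J)$ with the same weights $\beta$, because $f_Y$ is constant for every newly fixed child. Define

$$E(T,J)=\Big\{a\in\mathbb R^\Omega:\ a=0\text{ outside }J\times T,\ \ \sum_ca(c,\mathbf x)=0\text{ for all }\mathbf x\Big\}.$$

**Lemma 3.** *If $a\notin E(T,J)$, then $a\cdot\mathrm P\ne0$ on a dense open subset of the parameters of $\mathcal N(T,J)$.*

*Proof.* The parameters, namely the feature tables and the weights $\beta$, range over a relatively open convex set. On this set $a\cdot\mathrm P$ is a rational function, so it suffices to show that it is not identically zero. This follows once the closure of $\mathcal N(T,J)$ is shown to contain

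- the point mass at each $(c,\mathbf x)\notin J\times T$, and
- the uniform distribution on $J\times\{\mathbf x\}$ for each $\mathbf x\in T$.

Fix $\mathbf x$, with parent configuration $\mathbf u$.

Suppose first that $\mathbf x\in T$, or that $\mathbf u$ is incompatible with $\mathbf t$. Let every feature table be independent of other variables and concentrate at the value in $\mathbf x$. The class distribution at $\mathbf x$ is then proportional to $\beta_{\mathbf u}$. For $(c,\mathbf x)\notin J\times T$ the weight $\beta_{\mathbf u}(c)$ is free, and sending it to infinity gives the point mass. For $\mathbf x\in T$, sending all free weights to zero gives the uniform distribution on $J\times\{\mathbf x\}$.

Otherwise, $\mathbf x$ disagrees with $\mathbf t$ at a child or a spouse. Since spouses come last, there is a fixed child $Y$ such that $x_Y\ne t_Y$ or the value $\mathbf z_Y$ in $\mathbf x$ is incompatible with $\mathbf t$. Given $c$, put $f_Y(c)=\varepsilon^2$ and $f_Y(c')=\varepsilon$ for $c'\ne c$. In either case, the rows of the table of $Y$ for this $\mathbf z_Y$ can all concentrate at $x_Y$ as $\varepsilon\to0$. Treat the other features as before and put $\beta\equiv1$. Then $\mathrm P(c|\mathbf u)\to1$, which gives the point mass at $(c,\mathbf x)$. □

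### 4.2 Breaking Ties Round by Round

Consider a learner of width $d$, padded with zero-parameter programs to exactly $r$ rounds. Assume either that $r=1$ and $d<(K-1)S$, or that $1\le d<S^{1/r}/\ell$. A learner of width zero is constant and falls under the first case.

For $j=0,\dots,r-1$ we construct a cylinder $T_j$ and a distribution $\mathrm P_j\in\mathcal N(T_j,[K])$ such that

- all entries of $\mathrm P_j$ exceed $\delta$,
- the first $j$ solution sets are constant near $\mathrm P_j$, and
- $T_j$ contains at least $S/(d\ell)^j$ blanket configurations.

Start with $T_0=\mathrm{sp}(\mathbf X)$ and the uniform distribution $\mathrm P_0$. Given $\mathrm P_j$, the program of round $j+1$ is the same throughout a neighborhood of $\mathrm P_j$. Let $H(\cdot)$ be its sets from Lemma 1(d). We list more than $d$ pairs $(T',J')$ as follows.

If $j+1<r$, then $T_j$ contains more than $d$ configurations. Fix further variables until $T_j$ splits into more than $d$ cylinders $T'$. There are at most $d\ell$ of them. Take $J'=[K]$.

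If $j+1=r$, let $T'$ range over the single blanket configurations in $T_j$, and let $J'$ range over the sets $\{c,K\}$ with $c<K$. Under either assumption this gives more than $d$ pairs.

In both cases the sum of the spaces $E(T',J')$ is direct. The span of $H(\mathrm P_j)$ has dimension at most $d$, so it meets one of these spaces only in $0$. Choose this pair. We have $\mathrm P_j\in\mathcal N(T',J')$. By Lemma 3, there is $\mathrm P_{j+1}\in\mathcal N(T',J')$, arbitrarily close to $\mathrm P_j$, that is orthogonal to no element of $H(\mathrm P_j)$.

Every element of $H(\mathrm P_{j+1})$ lies in $H(\mathrm P_j)$ and is orthogonal to $\mathrm P_{j+1}$. Hence $H(\mathrm P_{j+1})=\emptyset$, and the solution set of round $j+1$ is constant near $\mathrm P_{j+1}$. Put $T_{j+1}=T'$.

In the last round we can also require $\beta_{\mathbf u}(c')<1$ for $c'\notin J'$, where $\mathbf u$ is the parent configuration of $T'$. Indeed, these conditions define an open parameter set whose closure contains the parameters of $\mathrm P_{r-1}$.

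The learner now returns one classifier $h$ on a whole neighborhood of $\mathrm P_r$, while the two classes in $J'$ tie for the maximum at any $\mathbf x\in T'$. One of them differs from $h(\mathbf x)$. Slightly increasing its weight gives $\mathrm P^*\in\mathcal M_\delta$ in this neighborhood for which $h$ is suboptimal. The same holds for all distributions near $\mathrm P^*$. Since $\mathrm P^{\mathcal T}$ converges a.s. to the true distribution, both lower bounds follow. □

### 4.3 Proof of Corollary 1

We use the exact regularization argument of Mangasarian and Meyer (1979). Apply Section 4.2 to the learner that decodes the least-norm point of the solution set. We obtain $\mathrm P^*\in\mathcal M_\delta$ near which the solution set is a constant $F$, whose least-norm point $\mathbf w^*$ is decoded suboptimally.

By Hoffman's (1952) error bound for linear inequalities, there is $\kappa>0$ such that, on $W$, the objective for $\mathrm P^*$ exceeds its minimum by at least $\kappa\operatorname{dist}(\mathbf w,F)$. For $p$ near $\mathrm P^*$, the vector $2p-\mathrm P^*$ also has solution set $F$. Hence the excess for $p$ is at least $\frac\kappa2\operatorname{dist}(\mathbf w,F)$.

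Since $\mathbf w^*\cdot(\mathbf w'-\mathbf w^*)\ge0$ for $\mathbf w'\in F$, we also have $\|\mathbf w\|^2\ge\|\mathbf w^*\|^2-2\|\mathbf w^*\|\operatorname{dist}(\mathbf w,F)$. So $\mathbf w^*$ minimizes the penalized objective once $4\lambda_N\|\mathbf w^*\|<\kappa$ and $\mathrm P^{\mathcal T}$ is near $\mathrm P^*$. The minimizer is unique by strict convexity. □

## 5 PROOF OF THE UPPER BOUND IN THEOREM 2

The learner compares a sample of margins, infers the signs of most others, and repeats on the rest. This pattern follows Clarkson (1995) and Kane et al. (2017). The additional difficulty is that the log-odds are nonlinear in the distribution, so an LP can compare them only approximately.

Let $I$ be the set of triples $i=(\mathbf b,c,c')$ with $c<c'$, and put $m=K^2S\ge|I|$. Define

$$\Delta_i(p)=p(c,\mathbf b)-p(c',\mathbf b),\qquad t_i(\mathrm P)=\log\frac{\mathrm P(c,\mathbf b)}{\mathrm P(c',\mathbf b)}.$$

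If $\mathrm P\in\mathcal M_\delta$ has log-parameters $\mathbf w$, then $t_i(\mathrm P)=\psi_i\cdot\mathbf w$. Here $\psi_i=\boldsymbol\phi(c,\mathbf x)-\boldsymbol\phi(c',\mathbf x)\neq0$ for any $\mathbf x$ with $\mathbf b(\mathbf x)=\mathbf b$. Moreover, $t_i=\mu_i\Delta_i$ with the continuous factor

$$\mu_i(\mathrm P)=\int_0^1\frac{ds}{s\,\mathrm P(c,\mathbf b)+(1-s)\,\mathrm P(c',\mathbf b)}\in[1,1/\delta].$$

### 5.1 Choosing the Sample

Given $R\subseteq U\subseteq I$ and $\mathbf w\in\mathbb R^D$, call $i\in U$ *covered* if $\psi_i$ lies in the span of $\{\psi_j:j\in R,\ |\psi_j\cdot\mathbf w|\le|\psi_i\cdot\mathbf w|\}$.

**Lemma 4.** *For every $U\subseteq I$ and $\sigma\ge1$, there is $R\subseteq U$ of size $O(\sigma D^2\log m)$ such that, for every $\mathbf w$, at most $|U|/\sigma$ elements of $U$ are not covered.*

*Proof.* Consider the sets

$$Q=\{i\in U:\ |\psi_i\cdot\mathbf w|<\tau,\ \psi_i\notin V\},$$

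where $\mathbf w\in\mathbb R^D$, $\tau\le\infty$, and $V$ is spanned by some of the $\psi_j$. There are at most $(m+1)^D$ such spaces $V$. The at most $2m$ linear forms $\tau\pm\psi_i\cdot\mathbf w$ in $D+1$ variables have at most $(4m+1)^{D+1}$ sign patterns. So there are $m^{O(D)}$ sets $Q$.

By a union bound, a random sample of the stated size has positive probability of meeting every $Q$ with more than $|U|/(\sigma(D+1))$ elements. Let $R$ be such a sample, that is, a net in the sense of Haussler and Welzl (1987).

Fix $\mathbf w$. As $\tau$ runs through $[0,\infty)$, the space $\operatorname{span}\{\psi_j:j\in R,\ |\psi_j\cdot\mathbf w|\le\tau\}$ takes at most $D+1$ values $V$, each on an interval $[\tau',\tau'')$. The uncovered $i$ with $|\psi_i\cdot\mathbf w|$ in this interval belong to the set $Q$ given by $(\mathbf w,\tau'',V)$. This set misses $R$, so it has at most $|U|/(\sigma(D+1))$ elements. Summing over the intervals proves the lemma. □

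### 5.2 The Learner

Let $\Lambda$ be the largest value of $\sum_j|\gamma_j|$ among the finitely many representations $\psi_i=\sum_{j\in J}\gamma_j\psi_j$ with linearly independent $\psi_j$. Fix $\xi<\delta/(4\Lambda)$ such that $1/\xi$ is a positive integer, and put $\sigma=m^{1/r}$.

In each round, the learner uses Lemma 2 to ask for the signs of finitely many linear forms at its input $q$. Call $\mathrm P\in\mathcal M_\delta$ a *candidate* if every form asked so far is either zero at $\mathrm P$ or has the same sign as at $q$. Call $i$ *settled* if no two candidates give $t_i$ strictly opposite signs. Let $U=I$ in the first round, and let $U$ be the set of unsettled indices afterwards.

- In rounds $1,\dots,r-1$, choose $R\subseteq U$ by Lemma 4. Ask for $\Delta_j-\lambda\Delta_k$, for all $j,k\in R$ and $\lambda\in\xi\mathbb Z\cap[-1,1]$.
- In round $1$, also compare each of the $D$ marginal probabilities of a node and its parents with the points of a grid in $[0,1]$.
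- In round $r$, ask for $\Delta_i$, for all $i\in U$.

The marginal comparisons span at most $D$ dimensions, since the total mass is a sum of marginals. On the compact set $\mathcal M_\delta$, the distribution is a continuous function of these marginals. We can therefore choose the grid so fine that any two candidates satisfy

$$|\mu_i(\mathrm P)-\mu_i(\mathrm P')|\le\xi\qquad\text{for all }i.\tag{4}$$

### 5.3 Analysis

We claim that each of the first $r-1$ rounds leaves at most $|U|/\sigma$ indices unsettled. This is trivial if no candidate remains.

Order $R$ by increasing $|\Delta_j(q)|$. If $j$ does not come after $k$, there is $\lambda_{jk}\in[-1,1]$ such that every candidate satisfies

$$|\Delta_j(\mathrm P)-\lambda_{jk}\Delta_k(\mathrm P)|\le\xi\,|\Delta_k(\mathrm P)|.\tag{5}$$

Indeed, if $\Delta_k(q)\ne0$, the ratio $\Delta_j(q)/\Delta_k(q)$ lies between adjacent grid points $\lambda$ and $\lambda+\xi$. Then $\Delta_j(\mathrm P)$ lies between $\lambda\Delta_k(\mathrm P)$ and $(\lambda+\xi)\Delta_k(\mathrm P)$. If $\Delta_k(q)=0$, both $\Delta_j$ and $\Delta_k$ vanish at every candidate.

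By (5), the set $\{j\in R:\Delta_j(\mathrm P)=0\}$ is an initial segment of $R$ for each candidate. Let $\mathrm P^\circ$ be a candidate for which it is shortest. By Lemma 4, it suffices to show that every $i$ covered for the log-parameters of $\mathrm P^\circ$ is settled.

Write $\psi_i=\sum_{j\in J}\gamma_j\psi_j$, where $J\subseteq R$, the $\psi_j$ are independent, and $|t_j(\mathrm P^\circ)|\le|t_i(\mathrm P^\circ)|$ for $j\in J$. Let $k$ be the last element of $J$. Every candidate with $\Delta_k(\mathrm P)=0$ has $t_i(\mathrm P)=0$. If $\Delta_k(\mathrm P^\circ)=0$, this applies to all candidates, and $i$ is settled.

Otherwise, consider for each candidate with $\Delta_k(\mathrm P)\ne0$ the ratio

$$\frac{t_i(\mathrm P)}{\Delta_k(\mathrm P)}=\sum_{j\in J}\gamma_j\,\mu_j(\mathrm P)\,\frac{\Delta_j(\mathrm P)}{\Delta_k(\mathrm P)}.$$

By (4) and (5), it differs from its value at $\mathrm P^\circ$ by at most $\Lambda(2\xi/\delta+2\xi)<1$. At $\mathrm P^\circ$ its absolute value is at least $|t_k/\Delta_k|=\mu_k\ge1$. So its sign is the same for all these candidates. The same is true of the sign of $\Delta_k(\mathrm P)$. Hence $i$ is settled, and the claim holds.

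At most $\sigma$ indices remain for round $r$, which settles them. For each $\mathbf b$, the relation "$\mathrm P(c,\mathbf b)\ge\mathrm P(c',\mathbf b)$ for all candidates" is then total and transitive. The learner predicts a greatest class, which is Bayes optimal for every candidate.

Let $\mathrm P^*\in\mathcal M_\delta$. The tree contains finitely many forms. Almost surely, for large $N$, each form that is nonzero at $\mathrm P^*$ has the same sign at $\mathrm P^{\mathcal T}$. Then $\mathrm P^*$ is a candidate, which proves consistency. The width is $O(D+\sigma D^2\log m)$, and $\log m=O(D)$. □

## 6 PROOF OF THEOREM 3

We place the feature vectors on widely separated probability scales. In the limit, each linear test then involves the posterior at only one feature vector. The final step resembles the proof that $2^n$ labeled examples are needed to specify the constant threshold function (Anthony et al., 1995).

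### 6.1 Distributions on Separated Scales

For each child $Y$, define a reduced variable that equals $0$ if $Y=0$, and equals $(Y,\mathbf Z_Y)$ otherwise. Let $\rho(\mathbf x)=(\rho_i(\mathbf x))_i$ list these variables and the parents. It takes

$$S_1=|\mathrm{sp}(Pa(C))|\prod_Y\big(1+(|\mathrm{sp}(Y)|-1)\,|\mathrm{sp}(\mathbf Z_Y)|\big)$$

values. Without spouses, $S_1=S$. In general, with $s=|\mathrm{sp}(Y)|\,|\mathrm{sp}(\mathbf Z_Y)|$, the factor of $Y$ is at least $1+\frac s6+\frac s6+\frac s6\ge s^{3/4}$ by the inequality of arithmetic and geometric means. Hence $S_1\ge S_0$. We prove the bounds with $S_1$.

For $a\in\mathbb R^\Omega$, let $a_{\mathbf x}\in\mathbb R^K$ be its block at $\mathbf x$. A *product profile* is a positive vector of the form

$$\pi_{\mathbf x}(c)=\theta_0(c)\prod_i\theta_i(c,\rho_i(\mathbf x)),$$

with positive factors. Put $k(\mathbf x)=\sum_i\ell^{\,i}x_i$, which is injective in $\mathbf x$.

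**Lemma 5.** *For every product profile $\pi$, there are $\mathrm P^\pi_\varepsilon\in\mathcal M$ and $g(\mathbf x)>0$ such that $\varepsilon^{-k(\mathbf x)}\mathrm P^\pi_\varepsilon(c,\mathbf x)\to g(\mathbf x)\pi_{\mathbf x}(c)$ as $\varepsilon\to0$.*

*Proof.* By changing $\theta_0$, assume $\theta_i(c,0)=1$ for all children. Give the value $j\ne0$ of $X_i$ the conditional probability $\varepsilon^{\ell^ij}\theta_i(c,(j,\mathbf z_{X_i}))$ if $X_i$ is a child, and $\varepsilon^{\ell^ij}$ otherwise. The value $0$ receives the remaining mass, which tends to one. Let the class table be proportional to $\theta_0(c)$ times the factors of the parents. Multiplying the tables gives the claim. □

In particular, the posterior of $\mathrm P^\pi_\varepsilon$ at $\mathbf x$ tends to the normalization of $\pi_{\mathbf x}$.

### 6.2 The Limit of a Bounded Scheme

**Lemma 6.** *For a bounded scheme with at most $d$ parameters in total, there is a finite set $A\subset\mathbb R^K\setminus\{0\}$ with the following property. For every positive $y\in\mathbb R^K$ that is orthogonal to no element of $A$, there are a classifier $h$ and sets $A_{\mathbf x}\subseteq A$ such that:*

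*(i) $\alpha\cdot y>0$ for all $\mathbf x$ and $\alpha\in A_{\mathbf x}$.*

*(ii) Let $\pi$ be a product profile with $\alpha\cdot\pi_{\mathbf x}>0$ for all $\mathbf x$ and $\alpha\in A_{\mathbf x}$. For all small $\varepsilon$ and $\mathrm P^*=\mathrm P^\pi_\varepsilon$, the probability of returning $h$ tends to one along a subsequence of sample sizes.*

*(iii) Let $\pi\in\mathbb R^\Omega$ be any positive vector with $\alpha\cdot\pi_{\mathbf x}\ge0$ for all $\mathbf x$ and $\alpha\in A_{\mathbf x}$. Then*

$$\sum_{\mathbf x}\dim\operatorname{span}\{\alpha\in A_{\mathbf x}:\ \alpha\cdot\pi_{\mathbf x}=0\}\le d.$$

*Proof.* The *cell* of a leaf is the set of positive vectors that reach it. By Lemma 1(b), the nonempty cells of the $N$-th learner are disjoint convex cones. For cells $j\ne l$, choose separating unit vectors $a^N_{jl}=-a^N_{lj}$ with $a^N_{jl}\cdot p\ge0$ on cell $j$. A positive $p$ with $a^N_{jl}\cdot p>0$ for all $l\ne j$ lies in no other cell, and hence lies in cell $j$.

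Pass to a subsequence of sample sizes along which the number of cells and their classifiers are constant, and $a^N_{jl}\to a_{jl}$. Among the $\mathbf x$ at which $a_{jl}$ has a nonzero block, let $\mathbf x_{jl}$ have the least $k(\mathbf x)$. Call this block $\alpha_{jl}$, and let $A$ be the set of all $\alpha_{jl}$. Let $\bar a_{jl}$ be $a_{jl}$ with all other blocks set to zero. If $G_\varepsilon$ multiplies the block at $\mathbf x$ by $\varepsilon^{k(\mathbf x)}$, then

$$\varepsilon^{-k(\mathbf x_{jl})}G_\varepsilon a_{jl}\to\bar a_{jl}\qquad(\varepsilon\to0).\tag{6}$$

Let $\bar y\in\mathbb R^\Omega$ have all blocks equal to $y$. Fix $\varepsilon$ so small that each $a_{jl}\cdot G_\varepsilon\bar y$ has the nonzero sign of $\alpha_{jl}\cdot y$. Some cell $j$ contains $G_\varepsilon\bar y$ for infinitely many $N$. Therefore $\alpha_{jl}\cdot y>0$ for all $l\ne j$. Fix this $j$, let $h$ be its classifier, and put $A_{\mathbf x}=\{\alpha_{jl}:l\ne j,\ \mathbf x_{jl}=\mathbf x\}$. This gives (i).

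Under the hypothesis of (ii), Lemma 5 and (6) give $a_{jl}\cdot\mathrm P^\pi_\varepsilon>0$ for all $l\neq j$ and small $\varepsilon$. Since $\mathrm P^{\mathcal T}\to\mathrm P^\pi_\varepsilon$ a.s., the empirical distribution lies in cell $j$ for all large $N$ in the subsequence. This gives (ii).

For (iii), put $\pi^\nu=\pi+\bar y/\nu$ for $\nu=1,2,\dots$, so that $\bar a_{jl}\cdot\pi^\nu>0$. By (6), we can choose first $\varepsilon_\nu$ and then $N_\nu$ such that, for all $l\ne j$, the vector

$$\tilde a^\nu_l=\varepsilon_\nu^{-k(\mathbf x_{jl})}G_{\varepsilon_\nu}a^{N_\nu}_{jl}$$

is within $1/\nu$ of $\bar a_{jl}$ and satisfies $\tilde a^\nu_l\cdot\pi^\nu>0$. Then $G_{\varepsilon_\nu}\pi^\nu$ lies in cell $j$ of the learner for $N_\nu$.

Intersect the subspaces of Lemma 1(c) along its path and apply $G_{\varepsilon_\nu}^{-1}$. This yields a subspace $E_\nu\ni\pi^\nu$ of codimension at most $d$ whose positive elements $e$ satisfy $\tilde a^\nu_l\cdot e\ge0$. By compactness of the Grassmannian, a subsequence of the $E_\nu$ converges to a subspace $E\ni\pi$ of codimension at most $d$. Each positive $e\in E$ is a limit of positive elements of these $E_\nu$, so $\bar a_{jl}\cdot e\ge0$.

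For any $e\in E$, the vectors $\pi\pm\tau e$ are positive for small $\tau$. Hence every $\bar a_{jl}$ that is orthogonal to $\pi$ is orthogonal to $E$. These vectors span at most $d$ dimensions. Each is supported on one block, so the dimensions add over $\mathbf x$. □

### 6.3 Proof of Part (a)

For a value $\mathbf s$ of $\rho$, let $e_{\mathbf s}(\mathbf x)$ be the number of coordinates in which $\rho(\mathbf x)$ differs from $\mathbf s$. Exponentials of vectors are taken entrywise.

Choose $v\in\mathbb R^K$, orthogonal to no element of $A$, whose unique largest entry is $v_K$. For $t\in\mathbb R^K$ we have

$$\alpha\cdot\exp(\tau t)=\alpha\cdot\mathbf 1+\tau\,\alpha\cdot t+O(\tau^2).\tag{7}$$

Apply Lemma 6 to $y=\exp(\tau_0v)$ with sufficiently small $\tau_0>0$. By (i) and (7), each $\alpha\in A_{\mathbf x}$ satisfies either $\alpha\cdot\mathbf 1>0$, or $\alpha\cdot\mathbf 1=0$ and $\alpha\cdot v>0$. Call $\alpha$ *tight* in the second case. Consistency and (ii), applied to $\pi_{\mathbf x}\equiv y$, give $h\equiv K$.

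Suppose that $d<(K-1)S_1$. By (iii) with $\pi\equiv1$, there is a value $\mathbf s$ such that the tight vectors of all $A_{\mathbf x}$ with $\rho(\mathbf x)=\mathbf s$ together span fewer than $K-1$ dimensions. Choose $v'\ne0$ orthogonal to them and to $\mathbf 1$. Then $v'_c\ne v'_K$ for some $c$. After multiplying $v'$ by a suitable real number, $v_c+v'_c>v_K+v'_K$. Put

$$t_{\mathbf x}=v+v'+M\,e_{\mathbf s}(\mathbf x)\,v.$$

For large $M$, every tight $\alpha\in A_{\mathbf x}$ has $\alpha\cdot t_{\mathbf x}>0$. If $\rho(\mathbf x)=\mathbf s$, this is because $\alpha\cdot v'=0$. Otherwise it is because $e_{\mathbf s}(\mathbf x)\ge1$.

By (7), the product profile $\pi_{\mathbf x}=\exp(\tau t_{\mathbf x})$ satisfies the hypothesis of (ii) for small $\tau>0$. So for $\mathrm P^*=\mathrm P^\pi_\varepsilon$ with small $\varepsilon$, the scheme returns $h\equiv K$ with probability tending to one along a subsequence. But class $c$ is more probable than class $K$ wherever $\rho(\mathbf x)=\mathbf s$. This contradicts consistency. □

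### 6.4 Proof of Part (b) and Tightness

Let $v=(1,2,\dots,K)$. Choose $M$ so large that, for all $\tau\ge M$,

- $\alpha\cdot\exp(\tau v)$ has the sign of the last nonzero entry of $\alpha$, for every $\alpha\in A$, and
- the normalizations of $\exp(\tau v)$ and $\exp(-\tau v)$ each have an entry above $1-\eta$.

Apply Lemma 6 to $y=\exp(Mv)$. For $\pi_{\mathbf x}\equiv y$ and small $\varepsilon$, we have $\mathrm P^\pi_\varepsilon\in\mathcal M^\eta$. So consistency and (ii) again give $h\equiv K$.

For a value $\mathbf s$ of $\rho$, consider the product profile

$$\pi_{\mathbf x}=\exp\big(M(2e_{\mathbf s}(\mathbf x)-1)\,v\big).$$

For small $\varepsilon$ it yields a distribution in $\mathcal M^\eta$ whose Bayes class is $1$ wherever $\rho(\mathbf x)=\mathbf s$. By consistency, the hypothesis of (ii) must fail. By (i) and the choice of $M$, it cannot fail where $\rho(\mathbf x)\ne\mathbf s$. Hence there are $\mathbf x^{\mathbf s}$ with $\rho(\mathbf x^{\mathbf s})=\mathbf s$ and $\alpha\in A_{\mathbf x^{\mathbf s}}$ with $\alpha\cdot\exp(-Mv)\le0$.

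Define a positive vector $\pi'$ as follows. At each $\mathbf x^{\mathbf s}$, move from $y$ toward $\exp(-Mv)$ and stop at the first point that is orthogonal to some element of $A_{\mathbf x^{\mathbf s}}$. At every other $\mathbf x$, take $y$. Then (iii) applies to $\pi'$, and each of the $S_1$ points $\mathbf x^{\mathbf s}$ contributes at least one dimension. Thus $d\ge S_1$.

For tightness, Theorem 1 gives $(K-1)S$ parameters in case (a). In case (b), take $W=\mathbb R^S$ and $L_{(c,\mathbf x)}(\mathbf w)=|w_{\mathbf b(\mathbf x)}-c|$. The solution is a median class for each blanket configuration. For $\mathrm P^*\in\mathcal M^\eta$ and large $N$, the Bayes class a.s. has a strict empirical majority, and is then the unique median. □

## 7 DISCUSSION

The inconsistency of MMBNs on compact networks does not come from a poor choice of hinge. Whenever $D<(K-1)S$, every fixed convex piecewise-linear loss on the network parameters is inconsistent for some distribution that the network represents.

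The restrictions on the learner are needed. Likelihood maximization is consistent but not piecewise linear, and minimizing the training error is consistent but not convex. Boundedness is needed as well. By Lemma 2, a program with $D$ parameters can locate the marginals of each node and its parents on a grid that is refined with $N$. The resulting plug-in classifier is consistent, but it works by estimating the distribution.

Our lower bounds concern exact consistency and do not quantify the excess error. A fixed, sufficiently fine grid makes this error arbitrarily small on $\mathcal M_\delta$. The upper bound in Theorem 2 counts parameters only, and its programs may have very many constraints. Finally, we do not know whether Theorem 3 holds with $S$ in place of $S^{3/4}$ for graphs with spouses.

## References

Agarwal, A. and Agarwal, S. (2015). On consistent surrogate risk minimization and property elicitation. In *Conference on Learning Theory*.

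Anthony, M., Brightwell, G., and Shawe-Taylor, J. (1995). On specifying Boolean functions by labelled examples. *Discrete Applied Mathematics*, 61(1):1–25.

Ben-David, S., Loker, D., Srebro, N., and Sridharan, K. (2012). Minimizing the misclassification error rate using a surrogate convex loss. In *International Conference on Machine Learning*.

Clarkson, K. L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2):488–499.

Finocchiaro, J., Frongillo, R., and Waggoner, B. (2019). An embedding framework for consistent polyhedral surrogates. arXiv:1907.07330.

Finocchiaro, J., Frongillo, R., and Waggoner, B. (2021). Unifying lower bounds on prediction dimension of consistent convex surrogates. arXiv:2102.08218.

Guo, Y., Wilkinson, D., and Schuurmans, D. (2005). Maximum margin Bayesian networks. In *Uncertainty in Artificial Intelligence*, pages 233–242.

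Haussler, D. and Welzl, E. (1987). ε-nets and simplex range queries. *Discrete & Computational Geometry*, 2:127–151.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49(4):263–265.

Kane, D. M., Lovett, S., Moran, S., and Zhang, J. (2017). Active classification with comparison queries. arXiv:1704.03564.

Lee, Y., Lin, Y., and Wahba, G. (2004). Multicategory support vector machines. *Journal of the American Statistical Association*, 99(465):67–81.

Long, P. M. and Servedio, R. A. (2010). Random classification noise defeats all convex potential boosters. *Machine Learning*, 78(3):287–304.

Mangasarian, O. L. and Meyer, R. R. (1979). Nonlinear perturbation of linear programs. *SIAM Journal on Control and Optimization*, 17(6):745–752.

Ng, A. Y. and Jordan, M. I. (2001). On discriminative vs. generative classifiers: A comparison of logistic regression and naive Bayes. In *Advances in Neural Information Processing Systems*.

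Nueve, E., Waggoner, B., Kimpara, D., and Finocchiaro, J. (2024). Trading off consistency and dimensionality of convex surrogates for the mode. arXiv:2402.10818.

Pernkopf, F., Wohlmayr, M., and Tschiatschek, S. (2012). Maximum margin Bayesian network classifiers. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 34(3):521–531.

Ramaswamy, H. G. and Agarwal, S. (2016). Convex calibration dimension for multiclass loss matrices. *Journal of Machine Learning Research*, 17(14):1–45.

Tschiatschek, S. and Pernkopf, F. (2013). On the asymptotic optimality of maximum margin Bayesian networks. In *Artificial Intelligence and Statistics*, PMLR 31:590–598, with supplementary material.
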